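\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\LR}{\textsf{\L}^{\surd}}
\newcommand{\CH}{\mathsf{CHL}^{\Box}}
\newcommand{\PB}{\Pi^{\Box}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\PV}{\mathsf{PV}}
\newcommand{\LA}{\mathcal{LA}}
\newcommand{\df}[1]{\lVert #1\rVert}
\newcommand{\with}{\mathbin{\&}}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\Sh}{Sh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{convention}{Convention}[section]

\begin{document}
\title{Frege systems simulate extended Frege systems in two infinite-valued logics with a primitive biconditional}
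\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is open whether classical Frege systems polynomially simulate extended Frege systems, and the expected answer is no. We prove that the answer is yes in two $co\mathcal{NP}$-complete infinite-valued logics, provided that the biconditional is a primitive connective. They are \L{}ukasiewicz logic with the square root (continuous propositional logic) and product logic on $(0,1]$ with a primitive squaring connective. In any Frege system for either logic, a derivation of $D$ from $\Gamma$ in $n$ steps can be replaced with one containing $(n+|\Gamma|+|D|)^{O(1)}$ symbols. These systems also simulate the substitution and disjunction elimination rules, and they are equivalent to classical extended Frege systems up to translations of formulas. For product logic on $[0,1]$, again with primitive biconditional and squaring, we show that the problem of bounding length by the number of steps is equivalent to the classical one.
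\end{abstract}

\section{Introduction}
A proof in a Frege system can be measured by its number of steps or by its length, i.e., its number of symbols. Cook and Reckhow~\cite{CR} showed that the first measure is essentially the length of proofs in an \textit{extended} Frege system, where new variables may abbreviate formulas. Whether abbreviations can be removed at polynomial cost is a central question of proof complexity. They allow a proof to speak about circuits instead of formulas, so the common conjecture is that they cannot.

In non-classical logics, much is known about extended Frege systems. Exponential lower bounds were proved by Hrube\v{s}~\cite{Hrubes} for intuitionistic and modal logics and by Jalali~\cite{Jalali} for substructural ones (see~\cite{ATJ,AT} for recent results on linear logics). Je\v{r}\'{a}bek~\cite{Jer09,Jer20} compared the extension and substitution rules. He showed, in particular, that in several logics of bounded width, including G\"{o}del logic, both give systems equivalent to the classical extended Frege system $\EF$. In first-order logic, abbreviations can be removed efficiently with the help of quantifiers~\cite{Avigad}. We are not aware, however, of a $co\mathcal{NP}$-hard propositional logic for which a Frege system has been shown to simulate its extended version.

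Our starting point is the paper by Kozhemiachenko~\cite{Koz}, who carries the simulation procedures of Bonet and Buss~\cite{BB} over to finite-valued \L{}ukasiewicz logics. He replaces the deduction rule with disjunction elimination and bounds steps and length separately. In the three-valued case his main tool is the formula $\neg(A\supset\neg A)$, that is, the square $A\with A$. He suggests that proof systems may be easier to separate in $co\mathcal{NP}$-complete non-classical logics than in classical logic, and he asks what becomes of the simulations in infinite-valued \L{}ukasiewicz and product logics.

With finitely many truth values, repeated squaring stabilises. With infinitely many, squaring and its inverse give access to arbitrarily many scales, and we show that this can make steps and length polynomially equivalent. We consider \L{}ukasiewicz logic with the square root, $\LR$, and product logic with the square on $(0,1]$ and on $[0,1]$, denoted $\CH$ and $\PB$. The biconditional $\equiv$ is primitive in all three. Our results are as follows.
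\begin{enumerate}
\item In a Frege system for $\LR$ or $\CH$, whatever is derivable in $n$ steps has a derivation whose length is polynomial in $n$ and in the length of the premises and the conclusion (Theorem~\ref{steps}). Such a system polynomially simulates its extensions with the extension, substitution and general disjunction elimination rules (Theorem~\ref{rules}).
\item Up to polynomial-time translations of formulas, these Frege systems are equivalent to $\EF$ (Theorems~\ref{main} and~\ref{classical}). Thus $\EF$ can be presented by finitely many axiom schemas and modus ponens, with no side conditions on variables. Superpolynomial lower bounds for these many-valued Frege systems hold iff they hold for $\EF$.
\item In $\PB$, the least length of a proof of $D$ is polynomially related to the least number of steps plus the least length of a \textit{classical} Frege proof of $D$ (Theorem~\ref{product}). So the only obstacle to removing abbreviations in this logic is the classical one.
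\end{enumerate}

The choice of primitives is an assumption of all these results. Although $A\equiv B$ and the square are definable, their definitions repeat the arguments, and we nest them to polynomial depth. The square root is not definable in \L{}ukasiewicz logic. We do not settle the problem for classical logic or for \L{}ukasiewicz logic in its usual language, and we do not estimate the degrees of our polynomials.

The proof has three parts. First, we keep the state of a Boolean circuit in the digits of one truth value. The biconditional acts as an absolute value, and four absolute values evaluate a gate while mentioning the previous state only once. The idea of computing in the digits of one number comes from $\mathcal{P}$-completeness proofs for greedy subtraction~\cite{KR}; we need a version without repeated subformulas and with short correctness proofs. Second, abbreviations in a many-valued proof stand for real numbers, which cannot be stored in this way. We therefore show, by a short proof, that a real countermodel gives an integer one. As in~\cite{FT}, this is done one scale at a time. Third, we remove the classical reasoning used in the first two parts, which is analogous in purpose to the monotone simulations of~\cite{AGP}. The simulations then follow by the method of provable soundness~\cite{Cook,KP}.

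The paper is organised as follows. Section~\ref{sec2} introduces the logics and the calculi. In section~\ref{sec3} we bound length by the number of steps. Section~\ref{sec4} deals with additional rules and with $\EF$, and section~\ref{sec5} with product logic on $[0,1]$. Section~\ref{sec6} lists open questions.

\section{Infinite-valued logics: semantics and proof systems\label{sec2}}
\begin{definition}
All three logics have the primitive connectives $\wedge,\vee,\supset,\equiv$. Conjunction and disjunction are $\min$ and $\max$, and $v(A\equiv B)=\min(v(A\supset B),v(B\supset A))$.
\begin{enumerate}
\item $\LR$ has values in $[0,1]$ and the further primitives $\bot$ and $\surd$, with
\[v(A\supset B)=\min(1,1-v(A)+v(B)),\qquad v(\bot)=0,\qquad v(\surd A)=\tfrac12(1+v(A)).\]
We write $\neg A$ for $A\supset\bot$ and $A\with B$ for $\neg(A\supset\neg B)$.
\item $\CH$ has values in $(0,1]$ and the further primitives $\with$ and $\Box$, with
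\[v(A\supset B)=\min(1,v(B)/v(A)),\qquad v(A\with B)=v(A)v(B),\qquad v(\Box A)=v(A)^2.\]
\item $\PB$ is obtained from $\CH$ by adding the value $0$ and the constant $\bot$ for it. If $v(A)=0$, then $v(A\supset B)=1$. Again, $\neg A$ is $A\supset\bot$.
\end{enumerate}
A formula is \textit{true} if its value is $1$. We write $\Gamma\vDash D$ if $D$ is true under every valuation that makes all members of $\Gamma$ true. Sets of premises are always finite.
\end{definition}

Up to the exchange of $0$ and $1$, $\LR$ is the propositional part of continuous logic~\cite{BYP}. The logic $\CH$ is the cancellative hoop logic of~\cite{EGHM} with two definable connectives made primitive.

It is convenient to work with the \textit{defect} $\df{A}$ of a formula. This is $1-v(A)$ in $\LR$ and $-\log v(A)$ in the other two logics, so true formulas have defect $0$. In both $\LR$ and $\CH$,
\begin{align*}
\df{A\supset B}&=\max(0,\df B-\df A),&\df{A\wedge B}&=\max(\df A,\df B),\\
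\df{A\equiv B}&=\abs(\df A-\df B),&\df{A\vee B}&=\min(\df A,\df B).
\end{align*}
Moreover, $\surd$ halves defects, $\Box$ doubles them, and $\with$ adds them (with truncation at $1$ in $\LR$).

\begin{definition}[Frege systems]
A Frege system $\F$ for a logic is a finite set of rule schemas, axioms included, such that $D$ is derivable from $\Gamma$ iff $\Gamma\vDash D$. Derivations are sequences of formulas. The length of a formula, a set or a derivation is its total number of symbols, denoted $|\cdot|$.
\end{definition}

Such systems exist, with modus ponens as the only rule. For the languages without $\equiv,\Box,\surd$, this is the finite strong completeness of the usual calculi~\cite{Hajek,EGHM}. Add axioms stating that $A\equiv B$, $\Box A$ and $\surd A$ imply, and are implied by, $(A\supset B)\wedge(B\supset A)$, $A\with A$ and $\surd A\supset A$, respectively. These axioms determine the values of the new connectives. Completeness follows by treating subformulas that begin with a new connective as variables, and their axioms as premises.

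\begin{convention}\label{bounded}
A fixed valid rule schema has a fixed $\F$-derivation. Its instances therefore have derivations with constantly many steps and linear length. Hence we freely use valid schemas of bounded size, and the choice of $\F$ in a given language is immaterial.
\end{convention}

\begin{definition}[$e\F$, $s\F$ and $\F_\vee$]
The system $e\F$ adds to $\F$ the extension axioms $q\equiv A$, where $q$ does not occur in $A$, in earlier lines, in the premises or in the conclusion. The system $s\F$, used only without premises, adds the rule of substitution.

The lines of $\F_\vee$ are sequents $\Delta\Rightarrow A$. Its initial sequents are $\{A\}\Rightarrow A$ and $\Rightarrow G$ for premises $G$. The rules of $\F$ act on succedents and take the union of antecedents. There is also the general disjunction elimination rule (cf.~\cite{Koz}), in which each branch discharges its own assumption:
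\[\dfrac{\Delta_1\Rightarrow A\vee B\qquad\Delta_2\Rightarrow C\qquad\Delta_3\Rightarrow C}{\Delta_1\cup(\Delta_2\setminus\{A\})\cup(\Delta_3\setminus\{B\})\Rightarrow C}.\]
A derivation of $D$ ends with $\Rightarrow D$. One system \textit{p-simulates} another if derivations in the second can be converted in polynomial time into derivations in the first with the same premises and conclusion.
\end{definition}

We also need a classical formula expressing $\Gamma\vDash D$. We obtain it from a system of linear constraints similar to those of H\"{a}hnle~\cite{Hahnle}.

\begin{definition}[$\Sigma(\Gamma,D)$ and $\tau(\Gamma,D)$]\label{Sigma}
Let the logic be $\LR$ or $\CH$. Call $C,E$ a \textit{pair} if $C\circ E$ is a subformula of $\Gamma,D$ for some $\circ\in\{\supset,\equiv,\wedge,\vee\}$. Let $F_1,\ldots,F_m$ list the subformulas of $\Gamma,D$ and the formulas $C\supset E$ and $E\supset C$ for all pairs. In $\LR$, include also $\bot$ and $\neg p$ for every variable $p$ of $\Gamma,D$.

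The system $\Sigma(\Gamma,D)$ has an unknown $x_F$ for every listed $F$ and the following conditions.
\begin{enumerate}
\item $x_F\geqslant0$ for all $F$, and $x_G=0$ for $G\in\Gamma$. In $\LR$, also $x_p+x_{\neg p}=x_\bot$.
\item $x_{C\supset E}-x_{E\supset C}=x_E-x_C$ and $\min(x_{C\supset E},x_{E\supset C})=0$ for every pair.
\item For every subformula of $\Gamma,D$ with the indicated primitive connective,
\begin{gather*}
x_{C\equiv E}=x_{C\supset E}+x_{E\supset C},\qquad x_{C\wedge E}=x_C+x_{C\supset E},\qquad x_{C\vee E}=x_E-x_{C\supset E},\\
x_{C\with E}=x_C+x_E,\qquad x_{\Box C}=x_C+x_C,\qquad x_{\surd C}+x_{\surd C}=x_C.
\end{gather*}
\end{enumerate}
The classical formula $\tau(\Gamma,D)$ says that $m$ natural numbers, each given by $K_0$ binary digits, do not form a solution with $x_D>0$. It may contain auxiliary variables for the gates of a circuit that checks this. Here $K_0$ is a polynomial in $|\Gamma|+|D|$ which will be fixed after Lemma~\ref{alternative}.
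\end{definition}

The defects under a valuation that makes $\Gamma$ true form a solution. Conversely, a solution with $x_D>0$ gives a valuation refuting $\Gamma\vDash D$. In $\CH$ we take $\df p=x_p$. In $\LR$ we take $\df p=x_p/x_\bot$, noting that $x_\bot=0$ would force all unknowns to vanish. In particular, $\Gamma\vDash D$ implies that $\tau(\Gamma,D)$ is a tautology.

\section{Main results\label{sec3}}
In this section and the next, $\F$ is a Frege system for $\LR$ or $\CH$. We use the following known results. Recall that $\PV$ is Cook's theory of polynomial-time functions.

\begin{theorem}[Cook~\cite{Cook}, Buss~\cite{Buss86}]\label{cook}
If $\PV$ or $S^1_2$ proves that a polynomial-time predicate holds for all inputs, then the propositional formulas expressing this for each input length have $\EF$-proofs constructible in polynomial time.
\end{theorem}
\begin{theorem}[Tzameret and Cook~\cite{TC}; cf.~\cite{SC}]\label{det}
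$\PV$ proves the multiplicativity of the determinant, the cofactor expansion and the Cayley--Hamilton theorem for integer matrices.
\end{theorem}
\begin{theorem}[Buss~\cite{Buss87}]\label{php}
The pigeonhole principle has classical Frege proofs constructible in polynomial time.
\end{theorem}
\begin{theorem}[Hoffman~\cite{Hoffman}]\label{hoffman}
For every real matrix $U$ there is a constant $h$ with the following property. If $\varepsilon\geqslant0$ and all coordinates of $Uy$ are at least $-\varepsilon$, then there is $y'$ with $Uy'\geqslant0$ and $\max_i|y_i-y'_i|\leqslant h\varepsilon$.
\end{theorem}

\subsection{Simulation of the extension rule with linear inequalities}
We first work in an auxiliary calculus which has classical negation and no abbreviations.

\begin{definition}[$\LA$]
\textit{Terms} are built from $0$ and \textit{leaves} $2^kx$, where $x$ is a variable and $k\in\mathbb{Z}$, by the operations $-t$, $s+t$, $\max(s,t)$ and $\abs(t)$. A leaf counts as $|k|+1$ symbols. \textit{Atoms} have the form $t\geqslant0$, and \textit{formulas} are built from atoms by the classical connectives $\neg,\wedge,\vee$.

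A \textit{schema} is a rule written without leaves, with metavariables for terms and formulas. It is \textit{valid} if it preserves truth for all real values and truth values of its metavariables. In a \textit{$c$-derivation}, each line is a premise, or one of the two atoms expressing a \textit{doubling axiom} $2^{k+1}x=2^kx+2^kx$, or follows from earlier lines by a valid schema with at most $c$ symbols. A derivation is \textit{atomic} if its schemas have only atoms as premises and conclusions, and all its lines are atoms.

Derivations are called \textit{short} if they are $c$-derivations for one constant $c$ and can be written down in time polynomial in the given data.
\end{definition}

We write $\min(s,t)$ for $-\max(-s,-t)$ and use $\leqslant,<,=$ in the obvious way. The term $2^jt$ is obtained by adding $j$ to the exponent of every leaf of $t$, so it contains no repeated copies of $t$.

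Induction on $t$ gives short atomic derivations of $2^{j+1}t=2^jt+2^jt$. Hence an inequality can be multiplied by $2^j$ at a cost polynomial in $|j|$ and its length. Rearranging sums and adding inequalities also take short atomic derivations. Non-atomic derivations include classical Frege reasoning, so we can argue under hypotheses and distinguish polynomially many cases. For example, given terms $t_i$ and formulas $\varphi_i$, at least one of which holds, we can choose a least or a greatest $t_i$ among those for which $\varphi_i$ holds. The disjunction expressing this is derived by induction on the number of terms.

Let $\lambda>0$. We say that a term $b$ is a \textit{$\lambda$-bit} if $b=0\vee b=\lambda$. The bit is \textit{true} if $b>0$.

\begin{lemma}\label{circuit}
Assume we are given terms $\lambda,b_1,\ldots,b_n$ and a circuit with $n$ inputs and binary NOR gates. One can construct in polynomial time a term $g_u$ for every node $u$, the inputs receiving $b_1,\ldots,b_n$, such that the following has a short derivation. If $\lambda>0$ and all $b_i$ are $\lambda$-bits, then all $g_u$ are $\lambda$-bits, and the bit of each gate is true iff the bits of both its predecessors are false.
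\end{lemma}
\begin{proof}
Consider the term
\[\Sh(z;\omega,e)=\abs\bigl(\abs(z-\omega/4)-e/2\bigr)-e/2+\omega/4,\]
in which $z$ occurs once. If $0<\omega\leqslant e\leqslant3\omega/2$, then
\begin{equation}\label{shift}
\Sh(z;\omega,e)=\begin{cases}z&\text{if }0\leqslant z\leqslant\omega/4,\\ z-e&\text{if }z\geqslant\omega.\end{cases}
\end{equation}
Indeed, both absolute values have non-positive arguments in the first case and non-negative arguments in the second. Given the equations relating $\omega/4$ to $\omega$ and $e/2$ to $e$, this is a valid schema of fixed size.

Number the gates $1,2,\ldots$ in topological order and give the inputs non-positive numbers. Write $u\to l$ for a wire, counting parallel wires separately. For a gate $k$ put $\omega_k=16^{-k}\lambda$ and $d_k=\sum_{k\to l}\omega_l$. We define terms $z_k$ and derive
\begin{equation}\label{state}
z_k=\sum_{\substack{u\to l\\ u\leqslant k<l}}16^{-l}g_u+\sum_{u>k}d_u.
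\end{equation}
Let $z_0$ be the right-hand side for $k=0$, and for $k\geqslant1$ let
\begin{align*}
z_k&=\Sh\bigl(\Sh(z_{k-1};\omega_k,\omega_k+d_k);\omega_k,\omega_k\bigr),\\
g_k&=\min\bigl(\lambda,\max(0,2\cdot16^k(\omega_k-z_{k-1}))\bigr).
\end{align*}
The term $z_k$ is built from one copy of $z_{k-1}$ and from terms that depend only on $\lambda$ and the circuit. So all these terms have polynomial length.

Suppose that \eqref{state} is derived for $k-1$ and that the terms of the nodes before $k$ are known to be $\lambda$-bits. Distinguish the four cases for the two wires entering $k$, and let $a\in\{0,1,2\}$ be the number of true ones. Rearranging \eqref{state} gives $z_{k-1}=a\omega_k+d_k+y$, where $y\geqslant0$ is the sum of the remaining summands. Every wire entering a gate $l>k$ contributes at most $\omega_l$ to $d_k+y$. Hence
\[d_k+y\leqslant2\sum_{l>k}\omega_l\leqslant\omega_k/4,\]
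the last inequality being derived by downward induction on $k$.

Now apply \eqref{shift}. If $a=0$, neither shift changes its argument, so $z_k=d_k+y$ and $g_k=\lambda$. If $a=1$, the first shift gives $y$ and the second keeps it. If $a=2$, the first gives $\omega_k+y$ and the second gives $y$. In the last two cases $g_k=0$. Thus $g_k$ is the correct bit and \eqref{state} holds for $k$.
\end{proof}

\begin{corollary}\label{useEF}
Given an $\EF$-proof of $\varphi(p_1,\ldots,p_n)$, there is a short derivation of $\varphi(b_1>0,\ldots,b_n>0)$ from the hypotheses that $\lambda>0$ and all $b_i$ are $\lambda$-bits.
\end{corollary}
\begin{proof}
Set to false the variables of the proof that are neither among the $p_i$ nor extension variables. The extension axioms then define a circuit in the $p_i$. Rewrite it with NOR gates and replace each variable with the formula $g_u>0$ for its node. The extension axioms become derivable by Lemma~\ref{circuit}, and the other inferences are valid schemas.
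\end{proof}

\begin{convention}\label{compute}
By Lemma~\ref{circuit}, we may apply a polynomial-time function to data coded by $\lambda$-bits and obtain its output as $\lambda$-bits. By Corollary~\ref{useEF} and Theorem~\ref{cook}, we may use any polynomial-time property of the output that $\PV$ proves. We will nest these constructions only a constant number of times. If a circuit is applied to $\lambda$-bits and to $\lambda'$-bits with the same truth values, induction over the gates shows that the outputs have the same truth values.
\end{convention}

Next, we multiply terms by coded integers. Suppose that $b$ is a $\lambda$-bit and $\abs(t)\leqslant2^N\lambda$. Then
\[b*t=\max(-2^Nb,\min(2^Nb,t))\]
equals $t$ if $b$ is true and $0$ otherwise. For a natural number $n$ whose digits are the $\lambda$-bits $b_0,\ldots,b_{K-1}$, put $n*t=\sum_k2^k(b_k*t)$. For an integer with sign bit $b$, take $u-2(b*u)$, where $u$ is the product of its absolute value and $t$. The exponent $N$ is always polynomially bounded and chosen large enough.

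\begin{lemma}\label{multiply}
The following have short derivations, under the hypotheses needed to form the products.
\begin{enumerate}
\item The value of $n*t$ depends only on the integer $n$ and the value of $t$, and not on $\lambda$ or $N$. Also, $0*t=n*0=0$ and $1*t=t$.
\item $\abs(n*t)\leqslant2^K\abs(t)$ if $n$ has $K$ digits. If $n\geqslant1$, then $n*t$ has the sign of $t$ and $\abs(n*t)\geqslant\abs(t)$.
\item $n*(s+t)=n*s+n*t$, \ $(n+n')*t=n*t+n'*t$, \ and \ $(nn')*t=n*(n'*t)$.
\item Write $r*t=\sum_ir_i*t_i$ for vectors. Let $B$ be an integer matrix with rows $B_a$, let $r,y$ be integer vectors, and let $qr=yB$ for an integer $q\geqslant1$. If $B_a*t=0$ for all $a$, then $r*t=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Distinguishing cases on signs reduces (1)--(3) to natural numbers. Items (1), (2) and the first identity in (3) are checked digit by digit. For the second identity, let $c_k$ be the carries and $s_k$ the digits of $n+n'$. Eight cases give
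\[b_k*t+b'_k*t+c_k*t=s_k*t+2(c_{k+1}*t).\]
Multiply by $2^k$ and add; the carries cancel. For the third identity, $nn'$ is the sum of the partial products $2^kb_kn'$, and two cases give $(2^kb_kn')*t=2^k(b_k*(n'*t))$. Now apply the second identity repeatedly. Finally, (3) gives
\[q*(r*t)=(yB)*t=\sum_ay_a*(B_a*t)=0,\]
and (4) follows by (2).
\end{proof}

\subsection{From real solutions to integer solutions}
We need a feasible proof of Stiemke's theorem of the alternative. The algorithm below is a version of Chubanov's projection method~\cite{Chubanov} with perceptron steps, as in~\cite{PS}. We give it in full to check that its analysis can be done in $\PV$. The \textit{support} of a vector is the set of its non-zero coordinates, and $M_H$ denotes the submatrix of $M$ with columns in $H$.

\begin{lemma}\label{alternative}
There are polynomial-time functions which, provably in $\PV$, compute the following from an integer matrix $M$ and a set $H$ of its columns.
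\begin{enumerate}
\item An integer $q_H\geqslant1$ and integer matrices $Y^H$ and $B^H=Y^HM$. The columns of $B^H$ in $H$ are zero, and $q_Hr=yB^H$ whenever $r=yM$ vanishes on $H$.
\item Either an integer vector $w\geqslant0$ with $Mw=0$ and support $H$, or an integer vector $y$ such that $r=yM$ is non-negative on $H$ and positive somewhere on $H$. In the first case we call $H$ \emph{feasible}.
\end{enumerate}
\end{lemma}
\begin{proof}
For a rational matrix $U$ we can compute a matrix $U^-$ with $UU^-U=U$. Starting from the empty submatrix, add a row and a column as long as this can be done with a non-zero determinant. By Theorem~\ref{det}, the final submatrix is invertible and its Schur complement is zero. Its inverse, padded with zeros, is $U^-$. The orthogonal projection onto $\ker U$ is then $P=I-U^T(UU^T)^-U$. Indeed, $(UP)(UP)^T=0$, so $UP=0$, and $z-Pz$ is an explicit combination of the rows of $U$.

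For (1), let $Y^H=q_H(I-M_HM_H^-)$, where $q_H$ clears the denominators. Both properties are immediate.

For (2), the empty set is feasible. Otherwise, replacing $M$ with $M_H$, we may assume that $H$ consists of all $m$ columns. Let $R$ be the row space of $M$. Its members are stored with their coefficient vectors $y$, and denominators are cleared at the end. Let $e_i$ be the unit vectors and $\mathbf1$ their sum. We maintain natural numbers $k_i$ and vectors $r^i\in R$ such that
\begin{equation}\label{inv}
2^{k_i}e_i\leqslant\mathbf1+r^i\qquad(i=1,\ldots,m).
\end{equation}
Initially $k_i=0$ and $r^i=0$.

In one round, let $T$ be the diagonal matrix with entries $2^{k_i}$, and let $P$ project onto $\ker(MT^{-1})$. Start with $z=0$ and repeat the following $4m^4$ times. If all coordinates of $Pz$ are positive, stop and return $w=T^{-1}Pz$. Otherwise add to $z$ some $e_i$ with $(Pz)_i\leqslant0$. Each addition increases $\langle Pz,Pz\rangle$ by $2(Pz)_i+\langle Pe_i,Pe_i\rangle\leqslant1$. So in the end $Pz\leqslant2m^2\mathbf1$, while $z_j\geqslant4m^3$ for some $j$. The vector $s=T(z-Pz)$ lies in $R$, and \eqref{inv} gives
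\[4m^32^{k_j}e_j\leqslant Tz=s+TPz\leqslant s+2m^2\Bigl(m\mathbf1+\sum_ir^i\Bigr).\]
Divide by $2m^3$. We see that \eqref{inv} is preserved if $k_j$ is increased by one and $r^j$ is replaced with $s/(2m^3)+\frac1m\sum_ir^i$.

The output of a $\PV$-function has provably polynomial length. Hence there is an integer $\kappa\geqslant2$ of polynomial length which bounds the sum of the absolute values of the entries of $M_J^-M$ for every set $J$. Take the least $Q$ with $2^Q-1>\kappa^{m+1}$ and perform at most $mQ$ rounds. The vector $s$ and its coefficients depend only on $M$ and the $k_i$. So, over a common denominator, the stored numbers gain only a fixed polynomial number of digits per round. The procedure is therefore a $\PV$-function, and all the invariants above are polynomial-time predicates.

If no $w$ has been returned, then $k_j\geqslant Q$ for some $j$. The vector $r=r^j$ satisfies $r\geqslant-\mathbf1$ and $r_j>\kappa^{m+1}$. One of the $m+1$ intervals $(\kappa^a,\kappa^{a+1}]$ with $0\leqslant a\leqslant m$ contains no $|r_i|$. Put $J=\{i:|r_i|\leqslant\kappa^a\}$ and $r'=r-r_JM_J^-M\in R$. Then $r'$ vanishes on $J$, and it differs from $r$ by at most $\kappa^{a+1}$ in each coordinate. Outside $J$ we have $r_i>\kappa^{a+1}$, so $r'_i>0$. Since $j\notin J$, the vector $r'$ is as required.
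\end{proof}

Apart from $x\geqslant0$ and the conditions $\min(x_i,x_j)=0$, the system $\Sigma(\Gamma,D)$ is a homogeneous linear system $Mx=0$. We now fix the polynomial $K_0\geqslant1$ of Definition~\ref{Sigma} so that, for this $M$ and every $H$, the entries of $w$ and $r$ in Lemma~\ref{alternative}(2) have at most $K_0$ digits. In $\LA$, we write each equation of $\Sigma(\Gamma,D)$ as two atoms.

\begin{lemma}\label{transfer}
Given an $\EF$-proof of $\tau(\Gamma,D)$, there is a short derivation of $x_D\leqslant0$ from $\Sigma(\Gamma,D)$.
\end{lemma}
\begin{proof}
Denote the unknowns by $x_1,\ldots,x_m$. We may argue under the hypothesis that one of them is positive. Take the least $K$ with $m2^{K_0}\leqslant2^{K-1}$. A \textit{candidate} is one of the terms $2^{-Kj}x_i$ with $1\leqslant i\leqslant m$ and $0\leqslant j\leqslant m+1$.

A candidate $\theta$ is \textit{clear} if $\theta>0$ and no $x_k$ lies strictly between $\theta$ and $2^K\theta$. In this case the terms $h_k=\min(\theta,\max(0,x_k-\theta))$ are $\theta$-bits, and they code the set $H(\theta)=\{k:x_k>\theta\}$. By Convention~\ref{compute}, we can apply the functions of Lemma~\ref{alternative} to this set. We call $\theta$ \textit{good} if
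\begin{itemize}
\item $\theta$ is clear and $H(\theta)$ is feasible, and
\item $\sum_kb_k*\min(x_k,\theta)=0$ for every row $b$ of $B^{H(\theta)}$.
\end{itemize}
For each candidate, this is a formula of polynomial length built directly from $x_1,\ldots,x_m$.

First, a greatest $x_i$ is good. It is clear, its set $H$ is empty, and the last condition follows from $Mx=0$ by Lemma~\ref{multiply}.

Next, we derive the following statement for each candidate $\theta$.

\textit{If $\theta$ is good and some $x_i$ lies in $(0,\theta]$, then some candidate $\theta'<\theta$ is good.}

Let $\lambda=x_i$ be a greatest unknown in $(0,\theta]$. The $m+1$ intervals $(2^{-Kj}\lambda,2^{-K(j-1)}\lambda)$ with $1\leqslant j\leqslant m+1$ are disjoint. By Theorem~\ref{php}, one of them contains no unknown, so some $\theta'=2^{-Kj}\lambda$ is clear. We treat each of the polynomially many choices of $i$ and $j$ separately.

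Put $H=H(\theta)$ and $H'=H(\theta')$, so that $H\subseteq H'$. If $h_k$ and $h'_k$ are the bits coding these sets, then $\min(\lambda,h_k)$ and $2^{Kj}h'_k$ are $\lambda$-bits coding the same sets. Convention~\ref{compute} and Lemma~\ref{multiply}(1) allow us to pass between the scales $\theta$, $\lambda$ and $\theta'$. Put $t_k=\min(x_k,\lambda)$. Outside $H$ we have $t_k=x_k=\min(x_k,\theta)$, and the columns of $B^H$ in $H$ are zero. Hence $b*t=0$ for all rows $b$ of $B^H$. By Lemmas~\ref{alternative}(1) and~\ref{multiply}(4), for any integer vector $y$ coded by $\lambda$-bits we can derive
\begin{equation}\label{annihilate}
\text{if $r=yM$ vanishes on $H$, then $r*t=0$.}
\end{equation}
This applies to the rows of $B^{H'}$. They vanish on $H'$, and outside $H'$ we have $t_k=\min(x_k,\theta')$. So $\theta'$ satisfies the last condition of goodness.

Suppose that $H'$ is not feasible, and let $r=yM$ be the vector given by Lemma~\ref{alternative}(2). Let $w$ witness the feasibility of $H$. Since $rw=yMw=0$ and $r$ is non-negative on $H$, it vanishes on $H$; this inference is available in $\PV$. Thus $r*t=0$ by \eqref{annihilate}. On the other hand, $t_k\geqslant2^K\theta'$ and $r_k\geqslant0$ for $k\in H'$, with $r_k\geqslant1$ at least once. For $k\notin H'$ we have $0\leqslant t_k\leqslant\theta'$. By Lemma~\ref{multiply}(2),
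\[r*t\geqslant2^K\theta'-m2^{K_0}\theta'>0.\]
This contradiction shows that $\theta'$ is good and proves the italicised statement.

Finally, choose a least good candidate $\theta$. No unknown lies in $(0,\theta]$, so $H(\theta)$ is the support of $x$. Feasibility gives an integer vector $w\geqslant0$, coded by $\theta$-bits, with $Mw=0$ and the same support. The conditions $\min(x_i,x_j)=0$ depend only on the support, so $w$ is a solution of $\Sigma(\Gamma,D)$. Corollary~\ref{useEF}, applied to the proof of $\tau(\Gamma,D)$, yields $w_D=0$. Therefore $x_D=0$.
\end{proof}

\subsection{Simulation of linear inequalities by Frege systems}
Neither of our two logics has a connective expressing that a defect is strictly positive. We must therefore remove classical negation before translating $\LA$ into $\F$.

\begin{lemma}\label{atomic}
Fix $c$. Given a $c$-derivation of $x_D\leqslant0$ from $\Sigma(\Gamma,D)$, there is a short atomic derivation with the same premises and conclusion.
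\end{lemma}
\begin{proof}
We first choose a constant. Let $s_a(y)\geqslant0$ be the atoms displayed in a schema with at most $c$ symbols, where $y$ lists its term metavariables. There is a power of two $C\geqslant4$, depending only on $c$, with the following property.

\textit{Suppose that $\varepsilon>0$ and no $s_a(y)$ lies in $[-C\varepsilon,-\varepsilon]$. Then there is $y'$ such that, for all $a$, we have $s_a(y')\geqslant0$ iff $s_a(y)>-\varepsilon$.}

Indeed, the space is covered by finitely many polyhedral cones on which all $s_a$ are linear. Apply Theorem~\ref{hoffman} to the inequalities defining a cone that contains $y$, together with the inequalities $s_a\geqslant0$ for which $s_a(y)>-\varepsilon$. We get $y'$ at distance $O(\varepsilon)$ from $y$. The other $s_a$ change by $O(\varepsilon)$, so they remain negative if $C$ is large enough. There are only finitely many schemas to consider.

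Let $t_1\geqslant0,\ldots,t_T\geqslant0$ be all atoms in the given derivation. For $0\leqslant j\leqslant T+1$ put
\[\varepsilon_j=(2C)^{-j}x_D,\qquad u_{ij}=\min(t_i+C\varepsilon_j,-\varepsilon_j-t_i),\qquad e_j=\max(-\varepsilon_j,u_{1j},\ldots,u_{Tj}).\]
Thus $e_j<0$ means that $\varepsilon_j>0$ and no $t_i$ lies in $[-C\varepsilon_j,-\varepsilon_j]$.

Fix $j\geqslant1$. We derive $e_j\geqslant0$. Assign a term to each formula by
\[V(t\geqslant0)=t+2\varepsilon_j,\qquad V(\neg\varphi)=-V(\varphi),\]
translating $\vee$ and $\wedge$ as $\max$ and $\min$. Induction on subformulas $\psi$ of the derivation gives the atoms
\begin{equation}\label{margin}
\max(e_j,\abs(V(\psi))-\varepsilon_j)\geqslant0.
\end{equation}
Next, for each line $\varphi$ in turn we derive
\begin{equation}\label{line}
\max(e_j,V(\varphi))\geqslant0.
\end{equation}
For premises and doubling axioms this follows from $\varepsilon_j\geqslant0$. For an inference, we use \eqref{line} for its premises, \eqref{margin} for the values of its formula metavariables, and the atoms $e_j\geqslant-\varepsilon_j$ and $e_j\geqslant u_{ij}$ for its displayed atoms. We also use the equations relating $2\varepsilon_j$ and $C\varepsilon_j$ to $\varepsilon_j$.

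This step is an instance of a schema of bounded size, and we check that the schema is valid. If $e_j\geqslant0$, there is nothing to prove. Otherwise none of the relevant terms $V(\psi)$ is zero. Declaring $\psi$ true iff $V(\psi)>0$ then respects the classical connectives and makes the premises true. By the italicised property, the truth values thus given to the displayed atoms are their actual truth values at some $y'$. So the conclusion is declared true as well.

For the last line, $V$ equals $2\varepsilon_j-x_D\leqslant-\varepsilon_j\leqslant e_j$. Hence \eqref{line} gives $e_j\geqslant0$.

It remains to count. Put $\eta=\varepsilon_{T+1}$ and
\[n_{ij}=\min(\eta,\max(0,\eta-\varepsilon_j-t_i)),\qquad S_j=\sum_in_{ij},\qquad f_j=S_j-S_{j-1}-\eta.\]
We have $0\leqslant n_{i,j-1}\leqslant n_{ij}\leqslant\eta$. This gives the atoms $f_j\geqslant-\varepsilon_j$ and $f_j\geqslant n_{ij}-n_{i,j-1}-\eta$. If $u_{ij}\geqslant0$, then $n_{ij}=\eta$, and $n_{i,j-1}=0$ because $\eta+C\varepsilon_j\leqslant\varepsilon_{j-1}$. So if any argument of the maximum $e_j$ is non-negative, then $f_j\geqslant0$. Starting from $\max(f_j,e_j)\geqslant0$, we can therefore delete these arguments one at a time by schemas of bounded size, and we obtain $f_j\geqslant0$. Summing over $j=1,\ldots,T+1$ gives
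\[(T+1)\eta\leqslant S_{T+1}-S_0\leqslant T\eta.\]
Thus $\eta\leqslant0$, and so $x_D\leqslant0$.
\end{proof}

\begin{lemma}\label{translate}
Fix $c$. An atomic $c$-derivation of $x_D\leqslant0$ from $\Sigma(\Gamma,D)$ can be converted in polynomial time into an $\F$-derivation of $D$ from $\Gamma$.
\end{lemma}
\begin{proof}
Let $N$ exceed the depths of all terms and the absolute values of all exponents in the derivation. Let $\sigma$ be $\surd$ in $\LR$ and $\Box$ in $\CH$. For $|k|\leqslant N$ and $0\leqslant h\leqslant N$, define formulas $X_{k,F}$ and $R_h$ and a number $\rho$ as follows.
\[\begin{array}{c|ccc}
&X_{k,F}&R_h&\rho\\\hline
\LR&\surd^{\,2N+2-k}F&\surd^{\,N+2-h}\bot&2^{-2N-2}\\
\CH&\Box^{N+k}F&\Box^{2N+h}(F_1\wedge\ldots\wedge F_m)&2^N
\end{array}\]
Then $\df{X_{k,F}}=\rho2^k\df F$. Put $Z=R_N$, and note that $\df Z=1/4$ in $\LR$. The formulas
\[R_0\supset X_{k,F},\qquad Z\supset R_h,\qquad R_{h+1}\equiv(R_h\with R_h),\qquad X_{k+1,F}\equiv(X_{k,F}\with X_{k,F})\]
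have proofs of polynomial length. The last two are instances of fixed valid schemas. The first two follow by repeated use of $A\supset\surd A$ or $\Box A\supset A$, and of the rule that infers $\sigma A\supset\sigma B$ from $A\supset B$.

We translate a term $t$ into a formula $[t]$ whose defect is to be $\df Z+\rho t$:
\begin{align*}
[0]&=Z,&[-t]&=[t]\supset(Z\with Z),&[\max(s,t)]&=[s]\wedge[t],\\
[2^kx_F]&=Z\with X_{k,F},&[s+t]&=Z\supset([s]\with[t]),&[\abs(t)]&=([t]\equiv Z)\with Z.
\end{align*}
Each clause uses the translation of each argument once, so lengths are polynomial. This is where we need $\equiv$ to be primitive. An atom $t\geqslant0$ is translated as $[t]\supset Z$.

Write $z=\df Z$. If the arguments of a clause have defects in $[z/2,3z/2]$, no truncation occurs in it. After subtracting $z$ from the defects, the clause then computes exactly the intended operation. Consequently, induction on $t$ with schemas of bounded size proves $R_h\supset([t]\equiv Z)$ whenever $t$ has depth at most $h<N$. In particular, all our terms satisfy $R_{N-1}\supset([t]\equiv Z)$, which places their defects in $[z/2,3z/2]$.

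Take an inference of the given derivation. Add to its translated premises these bounds for the subterms displayed in its schema, together with $Z\equiv(R_{N-1}\with R_{N-1})$. By the previous paragraph, the result is an instance of a valid schema of bounded size. Here $Z$ and $R_{N-1}$ are fixed formulas in $\LR$ and are treated as metavariables in $\CH$. So Convention~\ref{bounded} applies. Doubling axioms are handled in the same way, using $X_{k+1,F}\equiv(X_{k,F}\with X_{k,F})$.

Now consider a premise $t(x_{G_1},\ldots,x_{G_l})\geqslant0$ from $\Sigma(\Gamma,D)$. It has one of finitely many shapes. For each shape there is a fixed formula $P(p_1,\ldots,p_l)$ which is true iff $t(\df{p_1},\ldots,\df{p_l})\geqslant0$: apply the translation above with a constant $N$ and with the $p_i$ as the listed formulas. The formula $P(G_1,\ldots,G_l)$ is an instance of a fixed valid schema, or follows by such a schema from a member of $\Gamma$. Since $t$ is homogeneous, $P(p_1,\ldots,p_l)\vDash P(\sigma p_1,\ldots,\sigma p_l)$. Applying this rule $O(N)$ times gives $P(X_{0,G_1},\ldots,X_{0,G_l})$. Together with the bounds, this yields $[t]\supset Z$ by a schema of bounded size.

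Finally, the translation of $x_D\leqslant0$ and the bounds give $X_{0,D}$. We obtain $D$ by repeated use of $\sigma A\vDash A$.
\end{proof}

\begin{theorem}\label{main}
Let $\F$ be a Frege system for $\LR$ or $\CH$. From $\Gamma$, $D$ and an $\EF$-proof of $\tau(\Gamma,D)$ one can construct in polynomial time an $\F$-derivation of $D$ from $\Gamma$.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{transfer}, \ref{atomic} and~\ref{translate} in this order.
\end{proof}

\begin{theorem}\label{steps}
Let $\F$ be a Frege system for $\LR$ or $\CH$. Assume there is an $\F$-derivation of $D$ from $\Gamma$ in $n$ steps. Then there is one containing $(n+|\Gamma|+|D|)^{O(1)}$ symbols.
\end{theorem}
\begin{proof}
Collect the subformulas of $\Gamma,D$ and, for each step, the instances of all subformulas of the schema used in it. This gives $O(n+|\Gamma|+|D|)$ formulas, which we regard as nodes of a graph. A compound formula all of whose immediate subformulas have been collected is a gate labelled with its main connective, and $\bot$ is a gate without arguments. The other nodes are inputs. We call this graph, together with the list of inferences, the \textit{skeleton} of the derivation. It has polynomial size however long the formulas are, and one can check in polynomial time that each inference matches its schema in the graph.

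$\PV$ proves that if a correct skeleton for $\Gamma$ and $D$ exists, then $\Sigma(\Gamma,D)$ has no integer solution with $x_D>0$. Indeed, such a solution gives rational defects for the variables of $\Gamma,D$, as explained after Definition~\ref{Sigma}. Give the other inputs defect $0$ and evaluate the graph. Over a common denominator, each gate adds only a constant number of digits. Each of the finitely many rules preserves defect $0$, and this is a fixed universal statement of linear arithmetic, provable in $\PV$. By induction on the steps, $D$ has defect $0$, a contradiction.

Apply Theorem~\ref{cook} and substitute the bits of $\Gamma$, $D$ and the skeleton. We obtain an $\EF$-proof of $\tau(\Gamma,D)$ in time polynomial in the size of the skeleton. Theorem~\ref{main} completes the proof.
\end{proof}

\section{Simulation of additional rules and of classical extended Frege systems\label{sec4}}
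By Theorem~\ref{main}, it suffices to prove in $\PV$ or $S^1_2$ that a calculus is sound for rational defects in order to simulate it by $\F$.

\begin{theorem}\label{rules}
Let $\F$ be a Frege system for $\LR$ or $\CH$.
\begin{enumerate}
\item $\F$ p-simulates $e\F$, $s\F$ and $\F_\vee$.
\item Assume there is an $\F_\vee$-derivation of $D$ from $\Gamma$ in $n$ steps. Then there is an $\F$-derivation of $D$ from $\Gamma$ containing $(n+|\Gamma|+|D|)^{O(1)}$ symbols.
\end{enumerate}
\end{theorem}
\begin{proof}
For $e\F$, give each extension variable the defect of the formula it abbreviates. Then argue as in Theorem~\ref{steps}.

For $\F_\vee$, form the skeleton from the succedents, including the disjunctions eliminated and their disjuncts. Every member of an antecedent comes from an initial sequent, so it is a node, and the skeleton again has polynomial size. Fix rational defects that make $\Gamma$ true. Induction in $\PV$ shows that whenever the antecedent of a sequent is true, so is its succedent. Disjunction elimination preserves this property because $\df{A\vee B}=\min(\df A,\df B)$. This proves (2) and the p-simulation of $\F_\vee$.

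For $s\F$ we use the classical argument (cf.~\cite{KP}). Let the proof have $n$ lines and length $s$. Suppose that its last line is refuted by defects whose numerators and common denominator have at most $k$ digits. We claim that for each $i<n$, one of the first $n-i$ lines is refuted by defects with at most $k+O(is)$ digits. If the refuted line follows by a rule of $\F$, the same valuation refutes one of its premises. If it follows by substitution, give each variable the defect of the formula substituted for it; this adds $O(s)$ digits. The claim is thus proved by $\Sigma^b_1$ length induction, which is available in $S^1_2$. For $i=n-1$ it says that an axiom is refuted, which is impossible.
\end{proof}

For these two logics, item (2) gives a polynomial version of the infinite-valued simulation asked for in~\cite{Koz}. Its bound on length depends only on the number of steps and on the formulas $\Gamma,D$.

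We now compare $\F$ with $\EF$. Let $\varphi$ be a classical formula built from literals by $\wedge$ and $\vee$. Take a new variable $p'$ for each variable $p$. Let $\varphi^*$ result from replacing the literals $p$ and $\neg p$ with $p\supset p'$ and $p'\supset p$, respectively.

\begin{theorem}\label{classical}
Let $\F$ be a Frege system for $\LR$ or $\CH$. There are polynomial-time conversions, in both directions,
\begin{enumerate}
\item between $\F$-proofs of $D$ and $\EF$-proofs of $\tau(\varnothing,D)$;
\item between $\EF$-proofs of $\varphi$ and $\F$-proofs of $\varphi^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item (1) follows from Theorem~\ref{main} and the proof of Theorem~\ref{steps}.

For (2), take an assignment falsifying $\varphi$. Let $(\df p,\df{p'})$ be $(1,0)$ if $p$ is true and $(0,1)$ otherwise. True subformulas of $\varphi$ then have translations of defect $0$, and false ones have translations of defect $1$. We get a solution of $\Sigma(\varnothing,\varphi^*)$ with entries $0,1$ and $x_{\varphi^*}=1$.

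Conversely, take a solution with $x_{\varphi^*}>0$ and declare $p$ true iff $x_{p'}\leqslant x_p$. The translation of every true literal has defect $0$, and hence so does that of every true subformula. Thus $\varphi$ is false.

Both arguments are available in $\PV$. Since $\EF$-proofs are closed under substitution of circuits for variables, proofs of $\varphi$ and of $\tau(\varnothing,\varphi^*)$ can be converted into one another in polynomial time. Now apply (1).
\end{proof}

In particular, $D$ is valid iff $\tau(\varnothing,D)$ is a tautology, and $\varphi$ is a tautology iff $\varphi^*$ is valid. This confirms that both logics are $co\mathcal{NP}$-complete and gives the following.

\begin{corollary}
A Frege system for $\LR$ or $\CH$ has proofs of polynomial length for all valid formulas iff $\EF$ has proofs of polynomial length for all classical tautologies.
\end{corollary}

\section{Generalisation to product logic with falsity\label{sec5}}
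In $\PB$ the set $\{0,1\}$ is closed under all connectives. So we can read its formulas classically, with $\with$ as conjunction and $\Box$ as identity. Below, classical Frege systems are taken in this language; by Reckhow's theorem~\cite{Reckhow}, the choice does not affect their strength. Every valid rule of $\PB$ is classically valid. Hence a proof in $\PB$ gives a classical proof with the same length and number of steps, up to a constant factor. We show that this is the only reason why few steps may fail to give a short proof.

\begin{theorem}\label{product}
Let $\F$ be a Frege system for $\PB$. Assume that $D$ has an $\F$-proof in $n$ steps and a classical Frege proof containing $s$ symbols. Then $D$ has an $\F$-proof containing $(n+s)^{O(1)}$ symbols.
\end{theorem}
\begin{proof}
Let $W$ be the conjunction of $p\vee\neg p$ over the variables of $D$, or $\neg\bot$ if there are none. Its value is never $0$, and it is $1$ iff all these variables have values in $\{0,1\}$. We first construct a short proof of $W\vee D$ and then a short derivation of $D$ from $W$. Note that $|D|\leqslant s$.

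\textit{A proof of $W\vee D$.} We describe the valuations of $D$ inside $\CH$. Take a variable $w$ and variables $a_B,y_B,z_B$ for each subformula $B$ of $D$. Informally, $z_B$ says that $B$ has value $0$, while $y_B$ says that it has the positive value $a_B$. Let $\Gamma'$ contain $y_B\vee z_B$ and $(y_B\wedge z_B)\supset w$ for all $B$, and $z_\bot$ if $\bot$ occurs in $D$. For every subformula $B=C\circ E$, let it also contain
\[z_C\vee z_E\vee\bigl(y_B\wedge(a_B\equiv(a_C\circ a_E))\bigr),\qquad y_C\vee z_E\vee T_1,\qquad z_C\vee y_E\vee T_2,\qquad y_C\vee y_E\vee T_3.\]
Here $\Box C$ is treated as $C\with C$, and the $T_i$ record what happens when an argument is $0$:
\[\begin{array}{c|ccc}
\circ&T_1&T_2&T_3\\\hline
\with,\ \wedge&z_B&z_B&z_B\\
\supset&y_B\wedge a_B&z_B&y_B\wedge a_B\\
\equiv&z_B&z_B&y_B\wedge a_B\\
\vee&y_B\wedge(a_B\equiv a_E)&y_B\wedge(a_B\equiv a_C)&z_B
\end{array}\]
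Put $D'=w\vee(y_D\wedge a_D)$.

Suppose that a valuation of $\CH$ makes $\Gamma'$ true and refutes $D'$. Then $w$ is not true, so exactly one of $y_B$ and $z_B$ is true for each $B$. Give $B$ the value of $a_B$ in the first case and $0$ in the second. By the displayed formulas, this is a valuation of $\PB$, and it refutes $D$.

This argument can be carried out in $\PV$ for defects in $\mathbb{N}\cup\{\infty\}$. So can the soundness argument of Theorem~\ref{steps} for the skeleton of the given $n$-step proof. Hence $\tau(\Gamma',D')$ has an $\EF$-proof of length $(n+|D|)^{O(1)}$. By Theorem~\ref{main}, there is a derivation of $D'$ from $\Gamma'$ of polynomial length in a Frege system for $\CH$.

In this derivation, substitute
\[a_B\mapsto B\vee\neg B,\qquad y_B\mapsto\neg\neg B\vee W,\qquad z_B\mapsto\neg B\vee W,\]
and substitute $W$ for all other variables, including $w$. The members of $\Gamma'$ become instances of fixed valid schemas of $\PB$. The formula $\neg\neg A$ is true iff $A$ has a positive value. It has a short proof for each formula $A$ that we have substituted. By induction, it also has one for the image $A$ of each subformula of the derivation. A rule of $\CH$ becomes valid in $\PB$ once we add the premises $\neg\neg A$ for its metavariables. So we obtain a short $\F$-proof of the image of $D'$, from which $W\vee D$ follows by a fixed schema.

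\textit{A derivation of $D$ from $W$.} In the classical proof, replace the variables that do not occur in $D$ with $\bot$. From $W$, derive $B\vee\neg B$ for every subformula $B$ of this proof by induction on $B$. A classical rule becomes valid in $\PB$ once we add these premises for its metavariables. This gives a derivation of length $s^{O(1)}$.

Finally, replace every line $A$ of the last derivation with $A\vee D$. Valid rules remain valid, because a disjunction is true iff one of its disjuncts is. We get a derivation of $D\vee D$ from $W\vee D$, and hence the required proof of $D$.
\end{proof}

\begin{corollary}\label{iff}
Consider the statement that every formula $D$ with a Frege proof in $n$ steps has one containing $(n+|D|)^{O(1)}$ symbols. It holds for $\PB$ iff it holds for classical logic.
\end{corollary}
\begin{proof}
Suppose that it holds classically. An $n$-step proof in $\PB$ gives a classical proof in $O(n)$ steps, and hence a short classical proof. Apply Theorem~\ref{product}.

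Conversely, suppose that it holds for $\PB$, and let $D$ have a classical proof in $n$ steps. Double negation is a homomorphism from the truth values of $\PB$ onto $\{0,1\}$. So prefixing $\neg\neg$ to all lines turns classical rules into valid rules of $\PB$. Thus $\neg\neg D$ has a proof in $\PB$ in $O(n)$ steps, and hence a short one. Read classically, this gives a short proof of $D$.
\end{proof}

\section{Conclusion and future work\label{sec6}}
We have shown that steps and length are polynomially related, up to the length of the statement proved, in Frege systems for $\LR$ and $\CH$ (Theorem~\ref{steps}). In these systems the extension, substitution and disjunction elimination rules give at most polynomial speed-ups (Theorem~\ref{rules}), and the systems have exactly the strength of $\EF$ (Theorem~\ref{classical}). For $\PB$, the corresponding problem is equivalent to the classical one (Corollary~\ref{iff}). All of this was proved with the biconditional, and the square or square root, as primitive connectives.

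We leave the following questions open.
\begin{enumerate}
\item Is there an analogue of Theorem~\ref{product} for \L{}ukasiewicz logic with primitive $\equiv$ and $\Box$ but without $\surd$? A non-Boolean valuation may now lie in a small finite subalgebra, which leaves no room for the digits in Lemma~\ref{circuit}.
\item Does Theorem~\ref{steps} hold when the connectives of $\LR$ and $\PB$ are combined in one logic? Our passage from real to integer solutions depends on linearity.
\item What is the least possible exponent in Theorem~\ref{steps}?
\end{enumerate}

\end{document}
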